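\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Replicon stability and the optimal convergence rate of matrix--vector algorithms in perceptron learning systems with Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replicon parameter $\gamma$ of a replica symmetric saddle point is known to govern the stability of belief propagation. We prove that it governs the speed of every algorithm that reads the patterns through rounds of $o(N)$ matrix--vector products, whatever it computes in between. We take Gaussian patterns with random labels, and let the number $N$ of synapses diverge before the accuracy $\eps$ vanishes. The task is to find a bounded, linearly stable or marginal solution of the mean-field equations, for smooth nonlinearities with non-degenerate saddle points. The binary perceptron is included. If the smallest replicon parameter $\gamma_*$ is below one, the optimal number of rounds is $(4+o(1))\ln(1/\eps)/\ln(1/\gamma_*)$, and message passing attains it. If every saddle point has $\gamma>1$, at least a power of $1/\eps$ rounds are needed. For the spherical perceptron with a smooth strictly convex loss and more patterns than synapses, the same transition holds for finding an approximate local minimum. There the optimal number of rounds lies between $\eps^{-1/3+o(1)}$ and $\eps^{-O(1)}$ on and beyond the Almeida--Thouless line.
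\end{abstract}

\maketitle

\section{Introduction}

Statistical mechanics describes a learning problem in two ways. The replica method gives a replica symmetric (RS) saddle point and a number $\gamma$, which we call the replicon parameter. The saddle point undergoes the Almeida--Thouless (AT) instability when $\gamma$ passes one~\cite{AT}. The cavity method gives an algorithm, belief propagation (BP). Kabashima~\cite{Kab} observed in spin glasses that one BP iteration multiplies the variance of a small perturbation by the same $\gamma$, and Bolthausen~\cite{Bolt} proved a version of this for the Sherrington--Kirkpatrick model. Zhao, Qiu, Xie and Huang~\cite{Zhao} derived the corresponding identity for the binary perceptron. They expressed the hope that it would help to connect non-convex learning dynamics with equilibrium theory.

These results concern one iteration scheme. A slow or unstable scheme can often be repaired by damping, momentum or a longer memory. It is therefore unclear whether the AT point is a property of BP or of the problem that BP tries to solve.

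Here we show that it is a property of the problem. We allow any algorithm that accesses a Gaussian pattern matrix through adaptive matrix--vector products. Its other operations may be discontinuous, may mix coordinates, and may be arbitrarily expensive. Under the regularity assumptions stated below, the best achievable factor by which the error decreases, per round of products, is exactly $\gamma_*^{1/4}$ in the stable phase. Beyond the AT point, geometric convergence to a stable or marginal solution is impossible, and the error can decrease at most as a power of the number of rounds. We prove this for the mean-field equations of a general perceptron (Theorem~\ref{t1}), for the binary perceptron (Theorem~\ref{t2}), and for loss minimization in the spherical perceptron (Theorem~\ref{t3}).

Several lines of work are close. Bayesian message passing is optimal among coordinatewise first-order methods for \emph{estimating a planted signal}~\cite{CMW}. For \emph{linear} problems there are lower bounds against general matrix--vector algorithms~\cite{SER} and optimal average-case rates for polynomial methods~\cite{PS}. Lower bounds for non-convex stationary points use specially built worst-case functions~\cite{CDHS}. In glassy systems, dynamics are expected to end in marginal states~\cite{CK}. Huang and Sellke~\cite{HS} proved that gapped optima of spin glasses are inaccessible to low-degree algorithms or to Langevin dynamics, but this does not limit the speed at which marginal optima are approached. For non-convex empirical risks, recent work describes the minimizers in the trivial phase~\cite{MS} and the losses that message passing achieves outside it~\cite{MZ}. We know of no earlier result that identifies the optimal convergence rate in a random non-convex learning problem.

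The proof writes the output of an arbitrary algorithm as a Gaussian cavity field plus a memory term. Near a solution, the memory term obeys a linear equation. The operator in this equation is nilpotent, by causality, and its powers are controlled by the replicon parameter. Nilpotency plays the part of the chain structure in worst-case lower bounds~\cite{CDHS}, but here it comes from the randomness of the data.

\section{Mean-field equations for perceptron learning}
\label{s2}

There are $N$ synapses and $P=\lfloor\alpha N\rfloor$ patterns. The random labels are absorbed into the patterns, and the $P\times N$ pattern matrix $X$ has independent $\mathcal N(0,1/N)$ entries. The synapses form side $I_1$ of the factor graph and the patterns form side $I_2$. We write $\bar j$ for the side opposite to $j$, and
\[
\av{u}_j=\frac1N\sum_{i\in I_j}u_i,\qquad \av u=\av u_1+\av u_2,\qquad \|u\|^2=\av{|u|^2}.
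\]

Each site carries a field in $\R^K$, where $K$ is fixed. The perceptron has $K=1$, and $K>1$ is the form used for several hidden units. Let $f,g:\R^K\to\R^K$ be $C^3$ maps with symmetric Jacobians $Df,Dg$. We assume that $f(0)$, $g(0)$ and all derivatives of orders one to three are bounded by a constant $L$. The dense, or TAP, form of the BP fixed-point equations for $x=(h,w)$ is~\cite{Mez}
\begin{equation}\label{tap}
\begin{split}
h_i&=\sum_\mu X_{\mu i}\,g(w_\mu)-\av{Dg(w)}_2\,f(h_i),\\
w_\mu&=\sum_i X_{\mu i}\,f(h_i)-\av{Df(h)}_1\,g(w_\mu).
\end{split}
\end{equation}
The \emph{residual} of $x$ is the norm $\|\cdot\|$ of the difference between the two sides. The covariance of a perturbation is propagated by the following maps on $K\times K$ matrices:
\begin{equation}\label{Gam}
\cL_1S=\av{Df\,S\,Df}_1,\qquad \cL_2S=\av{Dg\,S\,Dg}_2,\qquad \Gamma_x=\cL_1\cL_2 .
\end{equation}
Let $\gamma(x)$ be the spectral radius of $\Gamma_x$. Fix $\rho>0$. We call $x$ a \emph{stable $\eps$-solution} if
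\[
\|x\|\le\rho,\qquad \text{the residual is at most }\eps,\qquad \gamma(x)\le1+\eps .
\]
The last requirement is the analogue of Plefka's condition~\cite{Plefka}, and it admits marginal solutions. The fields are not required to be Gaussian.

An \emph{RS solution} is a pair of positive semidefinite matrices with
\begin{equation}\label{rs}
Q=\E f(\hat Z)f(\hat Z)^{\top},\qquad \hat Q=\alpha\,\E g(Z)g(Z)^{\top},
\end{equation}
where $Z\sim\mathcal N(0,Q)$ and $\hat Z\sim\mathcal N(0,\hat Q)$. For any pair $(Q,\hat Q)$, define $\Gamma(Q,\hat Q)$ by Eq.~(\ref{Gam}), with $\av\cdot_1$ replaced by $\E$ at $h=\hat Z$ and $\av\cdot_2$ replaced by $\alpha\E$ at $w=Z$. Its spectral radius is the replicon parameter $\gamma$. Let $\cS$ be the set of RS solutions with $\gamma\le1$. If $\cS$ is not empty, let $\gamma_*$ be the infimum of $\gamma$ over $\cS$.

For the \emph{binary perceptron}, $K=1$ and
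\begin{equation}\label{bin}
f=\tanh,\qquad g=g_q=\frac{d}{dw}\ln H\Big(-\frac{w}{\sqrt{1-q}}\Big),\qquad q=\av{\tanh^2h}_1,
\end{equation}
where $H$ is the Gaussian tail function. Here $g$ depends on $x$ through $q$, and in Eq.~(\ref{rs}) we set $q=Q$. This gives the saddle point equations of Ref.~\cite{Zhao}, and $\gamma=\alpha\,\E g_q'(Z)^2\,\E\cosh^{-4}\hat Z$ is the quantity in the instability condition derived there.

For the \emph{spherical perceptron}, let $\alpha>1$. Let $\ell$ be a $C^4$ loss with $\ell''>0$ and with bounded derivatives of orders two to four. The energy is $E(J)=\av{\ell(XJ)}_2$ on the sphere $\|J\|=1$. With $u=XJ$, its gradient and Hessian are
\begin{equation}\label{hess}
\nabla=X^\top\ell'(u)+\nu J,\qquad \mathsf H=X^\top{\rm diag}(\ell''(u))X+\nu I,\qquad \nu=-\av{u\,\ell'(u)}_2 .
\end{equation}
The constraint makes the problem non-convex. We call $J$ an \emph{$\eps$-minimum} if $\|\nabla\|\le\eps$ and $\mathsf H$ has at most $\eps^2N$ eigenvalues below $-\eps$. For large $N$, every local minimum qualifies.

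Let $\prox_\chi(w)$ be the solution $u$ of $u+\chi\ell'(u)=w$, and put $g_\chi=-\ell'\circ\prox_\chi$. For a standard Gaussian $Z$, the RS susceptibility $\chi_*$ and the replicon parameter of this model are defined by
\begin{equation}\label{sph}
\Psi(\chi_*)=1,\qquad \Psi(\chi)=\alpha\,\E(Z-\prox_\chi Z)^2,\qquad \gamma_*=\alpha\chi_*^2\,\E g_{\chi_*}'(Z)^2 .
\end{equation}
The root exists and is unique. Indeed, $\Psi(0)=0$ and $\Psi'=2\alpha\E[\chi\ell'^2/(1+\chi\ell'')]>0$. Also $\Psi(\infty)\ge\alpha$, since $\prox_\chi Z$ tends to the minimizer of $\ell$ or to infinity.

\section{Optimal convergence rate of learning algorithms}

An \emph{algorithm with $R\ge1$ rounds and width $p\ge K$} submits, in each round, $p$ vectors of $\R^N$ and $p$ vectors of $\R^P$. It receives their products with $X$ and $X^\top$, respectively. The submitted vectors and the final output are arbitrary measurable functions of the earlier answers and of an independent random seed. This class contains gradient descent, momentum and quasi-Newton methods, methods using Hessian--vector products, and approximate message passing with any damping or memory.

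Let $R(\eps)$ be the least $R$ for which some sequence of algorithms with $R$ rounds and width $o(N)$ outputs a stable $\eps$-solution, with a probability that does not tend to zero as $N\to\infty$. We put $R(\eps)=\infty$ if there is none. All our upper bounds are attained with width $K$ and probability tending to one.

\begin{theorem}\label{t1}
Let $f,g$ be as in Sec.~\ref{s2}. Assume that every element of $\cS$ has $Q$ positive definite and $\tr\hat Q+\alpha\tr Q<\rho^2$. As $\eps\to0$:
\begin{enumerate}
\item[(i)] If $\gamma_*<1$, then
\begin{equation}\label{rate}
\frac{R(\eps)}{\ln(1/\eps)}\longrightarrow\frac{4}{\ln(1/\gamma_*)} .
\end{equation}
\item[(ii)] If $\gamma_*=1$, then $R(\eps)/\ln(1/\eps)\to\infty$.
\item[(iii)] If $\cS$ is empty, then for every $\kappa<1/(3K^2)$ we eventually have $R(\eps)\ge\eps^{-\kappa}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
For the binary perceptron~(\ref{bin}), statements (i)--(iii) hold with $K=1$, for every $\alpha>0$ and all sufficiently large $\rho$.
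\end{theorem}

\begin{theorem}\label{t3}
For the spherical perceptron of Sec.~\ref{s2}, define $R(\eps)$ with $\eps$-minima in place of stable $\eps$-solutions, and define $\gamma_*$ by Eq.~(\ref{sph}). If $\gamma_*<1$, then Eq.~(\ref{rate}) holds. If $\gamma_*\ge1$, there is a constant $C$ such that, for every $\kappa<1/3$ and all small $\eps$,
\[
\eps^{-\kappa}\le R(\eps)\le\eps^{-C}.
\]
\end{theorem}

For the binary perceptron, numerical solution of Eq.~(\ref{rs}) places the change from (i) to (iii) at $\alpha_{\rm AT}\simeq1.015$~\cite{KM,Zhao}. We quote this value and do not use it. Theorems~\ref{t1} and~\ref{t2} say nothing about solutions with $\gamma(x)>1+\eps$, and in case (iii) they do not assert that stable $\eps$-solutions exist. In Theorem~\ref{t3} the targets always exist.

Both phases of Theorem~\ref{t3} occur for the logistic loss $\ell(u)=\ln(1+e^{-\beta u})$. As $\alpha\to\infty$ we have $\chi_*\to0$, and hence $\gamma_*\to\E\ell''(Z)^2/\E\ell'(Z)^2$. This ratio is at most $\beta^2/4$, and it diverges as $\beta\to\infty$.

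\section{Time evolution of message passing}
\label{s4}

In this section we prove the upper bound in Eq.~(\ref{rate}), by a standard argument going back to Bolthausen~\cite{Bolt}. Under the assumption of Theorem~\ref{t1} the set $\cS$ is compact. Take an RS solution with $\gamma=\gamma_*<1$, and put $\Omega_1=\E Df(\hat Z)$ and $\Omega_2=\alpha\E Dg(Z)$. Draw the $h^0_i$ independently from $\mathcal N(0,\hat Q)$, and iterate
\[
w^k=Xf(h^k)-\Omega_1g(w^{k-1}),\qquad h^{k+1}=X^\top g(w^k)-\Omega_2f(h^k),
\]
omitting the last term in the formula for $w^0$.

We use state evolution~\cite{SE}. For fixed $k$, the empirical laws of the rows of $(h^0,\dots,h^k)$ and $(w^0,\dots,w^k)$ converge in probability, in quadratic Wasserstein distance, to centered Gaussian laws. In the limit $h^0$ is independent of the later $h^l$, and
\[
\E\,w^k(w^l)^{\top}=\E f(h^k)f(h^l)^\top,\qquad \E\,h^{k+1}(h^{l+1})^{\top}=\alpha\E g(w^k)g(w^l)^\top .
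\]
The marginal covariances therefore stay equal to $Q$ and $\hat Q$. By induction, consecutive iterates form exchangeable Gaussian pairs.

For any such pair $(Y,Y')$, with $S={\rm Cov}(Y-Y')$, and any Lipschitz map $F$,
\begin{equation}\label{poin}
{\rm Cov}\big(F(Y)-F(Y')\big)\preceq\E\,DF(Y)\,S\,DF(Y)^\top .
\end{equation}
To see this, choose coordinates in which $Y$ is standard and the cross-covariance is diagonal, with entries $r_a\in[-1,1]$. Expand any scalar projection of $F$ in Hermite polynomials, and use $1-\prod_a r_a^{n_a}\le\sum_an_a(1-r_a)$.

Equation~(\ref{poin}) gives ${\rm Cov}(w^{k+1}-w^k)\preceq\Gamma(Q,\hat Q)^k\,{\rm Cov}(w^1-w^0)$, and a corresponding bound for $h$. The residual of $(h^k,w^k)$ is at most $\|h^{k+1}-h^k\|+C\|w^k-w^{k-1}\|+o(1)$. Its limit is thus at most $C\|\Gamma(Q,\hat Q)^{k-1}\|^{1/2}$, whose $k$th root tends to $\gamma_*^{1/2}$. Moreover $\gamma(x)\to\gamma_*$ and $\|x\|^2\to\tr\hat Q+\alpha\tr Q<\rho^2$. Computing $(h^k,w^k)$ takes $2k+1$ rounds, which proves the upper bound.

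\section{Microscopic analysis of an arbitrary algorithm}

All our lower bounds follow from one finite-size statement. Put $d=K^2$, $Q_x=\av{f(h)f(h)^\top}_1$ and $\hat Q_x=\av{g(w)g(w)^\top}_2$.

\begin{proposition}\label{p1}
Fix $\sigma\in(0,1)$. There are $c,C>0$, depending only on $\alpha,K,L,\rho,\sigma$, with the following property. Let $\eps<c$, and consider an algorithm with
\[
pR\le\eps^3N,\qquad R^{3d}\,\eps\sqrt{\ln(1/\eps)}\le c .
\]
With probability at least $1-e^{-c\eps^2N}$, if its output $x$ is a stable $\eps$-solution, then:
\begin{enumerate}
\item[(a)] The pair $(Q_x,\hat Q_x)$ satisfies Eq.~(\ref{rs}) up to an error $CR^{3d/2}\eps$, and $\|\Gamma_x-\Gamma(Q_x,\hat Q_x)\|\le CR^{3d/2}\eps$.
\item[(b)] If also $Q_x\succeq\sigma I$ and $\gamma(x)\ge\sigma$, then $\gamma(x)^{R/4}\le CR^{4d-1}\eps$.
\end{enumerate}
\end{proposition}

The rest of this section is the proof. The constants $c$ and $C$ may change from line to line. They, and the constants implied by $O(\cdot)$, never depend on $R$, $p$, $N$ or $\eps$.

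\subsection{Gaussian representation}

Let $\varphi$ act as $f$ on $I_1$ and as $g$ on $I_2$. Let $A$ be the symmetric matrix on $I_1\cup I_2$ with off-diagonal blocks $X^\top$ and $X$. We add a last round in which the columns of $f(h)$ and $g(w)$ are submitted, and we write $R$ for the new number of rounds. This changes only the constants.

Order the submitted vectors by round and apply Gram--Schmidt on each side. Whenever a vector depends linearly on earlier ones, replace it by a new direction. We obtain $v_1,\dots,v_T$, with $T\le4\eps^3N$ and $\av{v_rv_s}=\delta_{rs}$. Let $t(s)$ be the round of $v_s$, and let $j(s)$ be the side \emph{opposite} to its support.

We use Gaussian conditioning in the form of Refs.~\cite{Bolt,LW}. There are standard Gaussian vectors $G_s$ on $I_{j(s)}$, each independent of the seed and of the previous ones, such that
\begin{equation}\label{cond}
Av_s=G_s+\sum_{r<s}\big(\av{G_rv_s}-\av{G_sv_r}\big)v_r .
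\end{equation}
Indeed, for $r<s$, the component of $Av_s$ along $v_r$ is $\av{v_s\,Av_r}=\av{G_rv_s}$. The component orthogonal to these vectors is a fresh Gaussian vector, and we complete it to $G_s$ with independent Gaussians along the $v_r$.

Let $\mathcal F_t$ be generated by the seed and by the $G_s$ with $t(s)\le t$. The space
\[
\cV_t={\rm span}\{v_s:t(s)\le t+1\}
\]
and its basis are $\mathcal F_t$-measurable. Let $B_{rs}=\av{G_rv_s}$, and let $B^-$ be the part of $B$ with $r>s$. Since $B_{ss}=0$, the coefficient matrix of the $v_r$ in Eq.~(\ref{cond}) is $B-B^--(B^-)^\top$.

We need Gaussian integration by parts to hold uniformly over everything the algorithm could choose. Fix $0\le t<R$. Take families $m=(m_s)$ and $b=(b_s)$ of vectors in $\R^K$, with $b_s=0$ for $t(s)\le t$. Take also an array $y_0$ whose $K$ columns lie in $\cV_t$. Put
\[
\zeta=\sum_sG_sb_s,\quad y=\sum_sG_sm_s+y_0,\quad a_j(b)=\sum_{j(s)=j}m_sb_s^\top,\quad S_j(b)=\sum_{j(s)=j}b_sb_s^\top .
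\]
For $i\in I_j$, define a function $\Phi_i$ on $\R^K$ and its gradient at $y_i$ by
\[
\Phi_i(\cdot)=\zeta_i\cdot\varphi(\cdot)-\tr[D\varphi(\cdot)\,a_j],\qquad W_i=\nabla\Phi_i(y_i).
\]
Both are linear in $b$. Write $D_i=D\varphi(y_i)$ and $\omega=\sqrt{\ln(1/\eps)}$.

\begin{lemma}\label{l1}
Fix $C_0$. With probability at least $1-e^{-c\eps^2N}$, we have $\|B^-\|_{\rm op}\le\eps$, and the map $b\mapsto\sum_sG_sb_s$ has norm bounded independently of $C_0$. Moreover, simultaneously for all $t$ and $j$, all $|b|\le1$, all $|m|,\|y_0\|\le C_0$ and all unit $v\in\cV_t$,
\begin{align}
\av{\Phi(y)}&=O(\eps),\label{e1}\\
\av{vW}&=O(\eps),\label{e2}\\
\av{\varphi(y)W^\top}_j&=\av{Da_jD}_j+O(\eps),\label{e3}\\
\av{WW^\top}_j&=\av{DS_jD}_j+O(|a_j|^2+\eps),\label{e4}\\
\|\psi\,\zeta\|&\le C(\omega\|\psi\|+\eps)\quad\text{for all scalar arrays with }|\psi_i|\le1.\label{e5}
\end{align}
Finally, let $z=\sum_sG_sm_s$. The averages $\av\cdot_j$ of $\varphi(z)\varphi(z)^\top$ and of $D\varphi(z)\otimes D\varphi(z)$ are within $O(\eps)$ of $|I_j|/N$ times the expectations under $\mathcal N\big(0,\sum_{j(s)=j}m_sm_s^\top\big)$.
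\end{lemma}

The proof is given in Appendix~\ref{aA}. From now on we work on this event, and we suppose that $x$ is a stable $\eps$-solution.

\subsection{The memory term}

Because of the last round, $\varphi(x)=\sum_sv_sm_s$ with $m_s=\av{v_s\varphi(x)}$. We use this family $m$ from now on. Inserting Eq.~(\ref{cond}) into Eq.~(\ref{tap}) gives
\begin{equation}\label{dec}
x=z+\sum_sv_se_s+O(\eps),\qquad e_s=\av{G_s\varphi(x)}-\av{D\varphi(x)}_{j(s)}\,m_s .
\end{equation}
The norms $|m|$ and $|e|$ are bounded, and this fixes $C_0$. We call $\sum_sv_se_s$ the memory term. The definition of $e$ gives the exact identity
\begin{equation}\label{id}
b\cdot e=\av{\Phi(x)} .
\end{equation}
Split the memory at round $t$ by setting
\[
y^t=z+\sum_{t(s)\le t}v_se_s,\qquad \Delta^t=\sum_{t(s)>t}v_se_s,\qquad \eta_t=\|\Delta^t\| .
\]
Then $\eta_R=0$, and $\eta_t$ is the supremum of $b\cdot e$ over unit $b$ supported on the rounds after $t$.

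For such $b$, Eq.~(\ref{e1}) applies to $y=y^{t+1}$, because $\cV_t$ contains the vectors of round $t+1$. Since $\av{\Phi(\cdot)}$ is Lipschitz, Eq.~(\ref{id}) yields the crude bound
\begin{equation}\label{crude}
\eta_t\le C_1(\eta_{t+1}+\eps).
\end{equation}
Iterating this bound would lose a factor exponential in $R$. We now show that a small $\eta_t$ is in fact much smaller.

\subsection{A nilpotent response operator}

Put $\Lambda=R^{3d/2}$. Fix $t<R$, write $\eta=\eta_t$, and suppose that
\begin{equation}\label{small}
\eta\le c_1/(\Lambda\omega),
\end{equation}
where $c_1$ is a small constant. Take $y=y^t$. On families supported on the rounds after $t$, define a linear operator $M$ by
\[
(Mb)_r=\av{v_rW},\qquad t(r)>t .
\]
Its norm is $O(1)$. Expand $\Phi_i(y_i+\Delta^t_i)$ to first order. For $|b|\le1$, the remainder is at most $C(1+|\zeta_i|)\min(1,|\Delta_i^t|)\,|\Delta_i^t|$. By Eq.~(\ref{e5}) its average is $O(\omega\eta^2+\eps)$. Together with Eqs.~(\ref{e1}) and~(\ref{id}), this gives
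\[
b\cdot e=(Mb)\cdot e+O(\eps+\omega\eta^2)|b| .
\]

Let $M_\circ$ be the part of $M$ that maps each round into strictly later rounds. Thus $M_\circ^R=0$. For $t'>t$, consider the block of $M$ with rows in round $t'$ and columns in rounds $t',\dots,R$. It has norm $O(\eps)$, by Eq.~(\ref{e2}) applied at time $t'-1$ with the same $y$. Hence $\|M-M_\circ\|\le C\sqrt R\,\eps$. Since $\sqrt R\,\eta\le1$, we obtain
\begin{equation}\label{lin}
b\cdot e=(M_\circ b)\cdot e+O(\eps+\omega\eta^2)|b| .
\end{equation}

Put $\delta=\eta+\sqrt R\,\eps$, and let $\cL_j$ be the maps~(\ref{Gam}) at $x$. We claim that
\begin{align}
a_{\bar j}(M_\circ b)&=\cL_j\,a_j(b)+O(\delta|b|),\label{ra}\\
S_{\bar j}(M_\circ b)&\preceq\cL_j\,S_j(b)+C\big(|a_j(b)|^2+\delta|b|^2\big)I .\label{rS}
\end{align}
Replacing $M_\circ$ by $M$, and $x$ by $y$, costs only errors of the displayed size. The vectors $v_r$ with $j(r)=\bar j$ are supported on $I_j$. Therefore
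\[
a_{\bar j}(Mb)=\Big\langle\Big(\varphi(x)-\sum_{t(s)\le t}v_sm_s\Big)W^\top\Big\rangle_j ,
\]
and Eq.~(\ref{ra}) follows from Eqs.~(\ref{e2}) and~(\ref{e3}). Bessel's inequality gives $S_{\bar j}(Mb)\preceq\av{WW^\top}_j$, and Eq.~(\ref{rS}) follows from Eq.~(\ref{e4}).

Now take any $\theta\in[\sigma,1+\eps]$ with $\theta^4\ge\gamma(x)$. The value $\theta=1+\eps$ is allowed because $x$ is stable. The map $\Gamma_x$ has bounded norm and acts in dimension $d$. Schur triangularization thus gives $\|\Gamma_x^l\|\le C(1+l)^{d-1}\theta^{4l}$. Consequently, every alternating product of $k\le R+1$ maps $\cL_1,\cL_2$ has norm at most $CR^{d-1}\theta^{2k}$.

For $|b|\le1$, set
\[
U=\max_{k\le R+1}\theta^{-k}|M_\circ^kb|,\qquad Y=\max_{k\le R+1,\;j}\theta^{-k}|a_j(M_\circ^kb)| .
\]
Iterate Eqs.~(\ref{ra}) and~(\ref{rS}). The maps $\cL_j$ preserve the semidefinite order, $|b|^2=\tr S_1(b)+\tr S_2(b)$, and $\theta^{R+1}\le C$. We find
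\[
Y\le CR^{d-1}(1+R\delta U),\qquad U^2\le CR^{d-1}\big(1+RY^2+R\delta U^2\big).
\]
Hence $U^2\le CR^{3d-2}+C(\Lambda^2\delta^2+\Lambda\delta)U^2$. The product $\Lambda\delta$ is small, by Eq.~(\ref{small}) and the hypothesis on $R$. We conclude that
\begin{equation}\label{pow}
\|M_\circ^k\|\le C(\Lambda/R)\,\theta^k,\qquad k\le R+1 .
\end{equation}

\subsection{Disappearance of the memory}

Apply Eq.~(\ref{lin}) to $b,M_\circ b,\dots,M_\circ^{R-1}b$ and add the results. Since $M_\circ^R=0$, Eq.~(\ref{pow}) with $\theta=1+\eps$ gives $\eta\le C_2\Lambda(\eps+\omega\eta^2)$. If $c_1$ is small, Eq.~(\ref{small}) therefore implies $\eta_t\le2C_2\Lambda\eps$.

We argue by downward induction from $\eta_R=0$. If $\eta_{t+1}\le2C_2\Lambda\eps$, then $\eta_t\le C\Lambda\eps$ by Eq.~(\ref{crude}). This implies Eq.~(\ref{small}), because $\Lambda^2\eps\omega\le c$. Hence $\eta_t\le2C_2\Lambda\eps$ as well. At $t=0$ we obtain
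\[
\|x-z\|\le C\Lambda\eps .
\]
The matrix $\sum_{j(s)=j}m_sm_s^\top$ equals $\hat Q_x$ for $j=1$ and $Q_x$ for $j=2$. The last assertion of Lemma~\ref{l1} now proves part (a).

For part (b), take $t=0$, so that $\delta\le C\Lambda\eps$, and take $\theta=\gamma(x)^{1/4}$. Let $b_s=m_s$ if $j(s)=2$, and $b_s=0$ otherwise. Then $a_2(b)=Q_x$. Let $k=2l$ be the even member of $\{R,R+1\}$. Iterating Eq.~(\ref{ra}) and using Eq.~(\ref{pow}), we get
\[
0=a_2(M_\circ^kb)=\Gamma_x^lQ_x+O\big(R^{d-1}\Lambda\,\delta\,\theta^k\big).
\]
The map $\Gamma_x^l$ is a sum of maps $S\mapsto\Pi S\Pi^\top$, so its spectral radius is at most $\tr\Gamma_x^lI$. Thus $\tr\Gamma_x^lQ_x\ge\sigma\gamma(x)^l=\sigma\theta^{2k}$. Dividing by $\theta^k$ gives $\theta^k\le CR^{d-1}\Lambda^2\eps=CR^{4d-1}\eps$. This proves part (b), and with it Proposition~\ref{p1}.

\section{Instability of the replica symmetric solution and slow convergence}

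\begin{proof}[Proof of Theorem~\ref{t1}]
Fix $0<\kappa<1/(3d)$. Suppose that $R(\eps)\le\eps^{-\kappa}$ along a sequence $\eps\to0$. For small $\eps$ and large $N$, Proposition~\ref{p1} applies. For each $\eps$, choose $N$ and a realization on which the algorithm succeeds and the conclusions of the proposition hold. Call the output $x_\eps$.

The order parameters of $x_\eps$ are bounded, and $R^{3d/2}\eps\to0$. By part (a), a subsequence converges to an RS solution with replicon parameter $\lim\gamma(x_\eps)\le1$. Thus $\cS$ is not empty, which proves (iii).

Suppose next that $\gamma_*>0$, and that $R(\eps)/\ln(1/\eps)$ tends to a finite limit $r$ along some sequence. Choose $\sigma$ so that $Q\succeq2\sigma I$ and $\gamma\ge2\sigma$ on the compact set $\cS$. Along a subsequence as above, part (b) applies and gives
\[
\tfrac R4\ln\frac1{\gamma(x_\eps)}\ge\ln\frac1\eps-O(1+\ln R).
\]
Since $\lim\gamma(x_\eps)\ge\gamma_*$, we get $r\ln(1/\gamma_*)\ge4$. This proves (ii) and the lower bound in (i), which is trivial if $\gamma_*=0$. The upper bound was proved in Sec.~\ref{s4}.
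\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Up to an additive constant, the derivatives of $\ln H(-w)$ of orders two to four are cumulants of a unit-variance Gaussian conditioned on a half-line. They are bounded, by strong log-concavity. So for $q$ bounded away from one, $g_q$ satisfies our assumptions uniformly, and $\partial_qg_q$ and $\partial_qg_q'$ are $O(1+|w|)$.

If $\|x\|\le\rho$, at least half of the $|h_i|$ are at most $\sqrt2\rho$, so $q\le1-c(\rho)$. Round $q$ down to a multiple $q'$ of $\eps$. On the event $\|X\|_{\rm op}\le C$, a stable $\eps$-solution becomes a stable $C\eps$-solution for the fixed pair $(\tanh,g_{q'})$. We apply Proposition~\ref{p1} to each of the finitely many values of $q'$. Since $|q'-Q_x|\le\eps$, the limit points in the preceding proof solve the RS equations of the binary perceptron. For the upper bound, we run the iteration of Sec.~\ref{s4} with $q$ fixed at its RS value. The empirical $q$ converges to that value.

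It remains to check the assumption on $\cS$. Every RS solution has $Q>0$, because $g_q(0)\ne0$. Also $-(\ln H)''$ is bounded below by a positive constant on $[0,\infty)$, and $1-Q=\E\cosh^{-2}\hat Z$. For $\hat Q\ge1$ this gives
\[
\gamma\ge c\,\alpha\,\frac{\E\cosh^{-4}\hat Z}{(\E\cosh^{-2}\hat Z)^2}\ge c'\alpha\,\hat Q^{1/2}.
\]
Hence $\cS$ is compact, and it lies inside the required ball once $\rho$ is large.
\end{proof}

\section{Local minima of the spherical perceptron}

In this section we prove Theorem~\ref{t3}. We work on the event $\|X\|_{\rm op}\le C$. Let $J$ be the output of an algorithm, and spend one more round to compute $u=XJ$. With $D_\mu=\ell''(u_\mu)$, define
\[
\Xi(\chi)=\nu+\Big\langle\frac{D}{1+\chi D}\Big\rangle_2-\frac1\chi,\qquad \gamma_J(\chi)=\Big\langle\Big(\frac{\chi D}{1+\chi D}\Big)^2\Big\rangle_2 .
\]
Then $\Xi'=(1-\gamma_J)/\chi^2$, and $\gamma_J$ is increasing. Since $\|u\|\le C$, at least $(1+\alpha)N/2$ of the $u_\mu$ lie in a fixed compact interval, where $\ell''\ge c$. So $\gamma_J(\chi_e)=1$ for a unique $\chi_e$, and $c\le\chi_e\le C$. Put $\lambda_-=\Xi(\chi_e)$.

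The next lemma expresses the known relation between the replicon and the edge of the Hessian spectrum~\cite{FPUZ,MS}. It is proved in Appendix~\ref{aB}.

\begin{lemma}\label{l2}
Fix a small $\eps$ and an algorithm that uses $o(N)$ products. With probability tending to one, the following holds at its output. If $\lambda_-<-3\eps$, then $\mathsf H$ has more than $\eps^2N$ eigenvalues below $-\eps$. If $\lambda_-\ge-\eps/2$, it has at most $\eps^2N$.
\end{lemma}

For $\chi>0$, take $f(h)=\chi h$ and $g=g_\chi$. These maps satisfy our assumptions uniformly for $\chi$ in compact subsets of $(0,\infty)$. Define $x=(h,w)$ by
\[
h=J/\chi,\qquad w=u+\chi\ell'(u).
\]
Then $f(h)=J$, $g(w)=-\ell'(u)$ and $g'(w)=-D/(1+\chi D)$. The second equation in~(\ref{tap}) holds exactly. For the first we find
\begin{equation}\label{conv}
X^\top g(w)-\av{g'(w)}_2f(h)-h=\Xi(\chi)J-\nabla .
\end{equation}
Moreover $\gamma(x)=\gamma_J(\chi)$ and $Q_x=1$.

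We first prove the lower bounds. Let $J$ be an $\eps$-minimum found in $R\le\eps^{-\kappa}$ rounds, with $\kappa<1/3$. By Lemma~\ref{l2} we may assume $\lambda_-\ge-3\eps$. Choose $\chi\le\chi_e$ with $\Xi(\chi)=\min(\lambda_-,0)$. The formula for $\Xi$ shows that $\chi\ge c$. Round $\chi$ down to a multiple of $\eps$. By Eq.~(\ref{conv}), $x$ is then a stable $C\eps$-solution, with a fixed $\rho$.

Apply Proposition~\ref{p1} to each of the finitely many values of $\chi$. Part (a) gives $\Psi(\chi)=1+O(R^{3/2}\eps)$. Since $\Psi'>0$, it follows that $\chi=\chi_*+O(R^{3/2}\eps)$, and then
\[
\gamma(x)=\gamma_*+O(R^{3/2}\eps).
\]
If $\gamma_*>1$, this contradicts $\gamma(x)\le1$ for small $\eps$. If $\gamma_*\le1$, we use part (b), noting that $\gamma_*>0$. It gives
\[
\big(\gamma_*-CR^{3/2}\eps\big)^{R/4}\le CR^3\eps .
\]
For $\gamma_*=1$ this is impossible, since the left side tends to one and the right side tends to zero. For $\gamma_*<1$ it gives the lower bound in Eq.~(\ref{rate}).

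For the upper bound when $\gamma_*<1$, take $\chi=\chi_*$. Then $(Q,\hat Q)=(1,\chi_*^{-2})$ is an RS solution with replicon parameter $\gamma_*$. Run the iteration of Sec.~\ref{s4} until the residual is at most $\eps'$, and output $J=f(h)/\|f(h)\|$. State evolution gives $\|f(h)\|\to1$, so the second equation in~(\ref{tap}) yields $XJ=\prox_\chi(w)+O(\eps')$. The computation leading to Eq.~(\ref{conv}) now gives
\[
\|\Xi(\chi_*)J-\nabla\|=O(\eps'),\qquad \gamma_J(\chi_*)=\gamma_*+O(\eps')<1 .
\]
Since $\nabla$ is orthogonal to $J$, both $\|\nabla\|$ and $\Xi(\chi_*)$ are $O(\eps')$. Hence $\lambda_-\ge\Xi(\chi_*)\ge-C\eps'$. With $\eps'=c\eps$, Lemma~\ref{l2} shows that $J$ is an $\eps$-minimum with probability tending to one. This completes the proof of Eq.~(\ref{rate}). The polynomial upper bound, valid for every $\gamma_*$, is proved in Appendix~\ref{aC}.

\section{Conclusion}

For the Gaussian perceptron problems studied here, the replicon parameter measures the difficulty of the problem itself. In the stable phase, no matrix--vector algorithm has a better convergence exponent than message passing. The optimal number of rounds per digit of accuracy diverges as $1/(1-\gamma_*)$ on approaching the AT point. Beyond that point, no such algorithm converges geometrically to a stable or marginal solution.

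The criterion is the local AT instability, and we make no claim about the Gibbs measure. In the binary perceptron, solutions of the classification problem already disappear at $\alpha\simeq0.833$~\cite{KM}. Gaussian patterns also matter for our model of computation, since one exact product with the vector $(1,2,4,\dots)$ would reveal a $\pm1$ matrix completely. We do not know whether the exponent $1/3$ is optimal. Finding the true exponent in the unstable phase, and treating labels produced by a teacher, are natural next steps.

\appendix

\section{Uniform Gaussian estimates}
\label{aA}

We prove Lemma~\ref{l1}. For $r>s$, the vector $v_s$ is determined before $G_r$. The entries of $B^-$ are therefore zero or independent $\mathcal N(0,1/N)$ variables. Since $T\le4\eps^3N$, the two operator norm bounds are standard estimates for Gaussian matrices.

Represent $m$, $b$, $y_0$ and $v$ by their coefficients, and take a net of mesh $\eps^2$ in the corresponding balls. Including the choice of $t$, the number of points is at most $\exp[C\eps^3N\ln(1/\eps)]$. For small $\eps$, a failure probability $e^{-c\eps^2N}$ at each point thus survives the union bound.

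For fixed $b$, the quantity $\|(|\zeta|-C\omega)_+\|$ has mean at most $\eps$ when $C$ is large. It is an $N^{-1/2}$-Lipschitz function of the Gaussian entries. By Gaussian concentration it is at most $2\eps$ on the net, and by the operator norm bound it is $O(\eps)$ for all $b$. Equation~(\ref{e5}) follows from $|\psi_i\zeta_i|\le C\omega|\psi_i|+(|\zeta_i|-C\omega)_+$.

Next fix a point of the net and condition on $\mathcal F_t$. Then $y_i=\bar y_i+\tilde z_i$, where $\bar y$ is known. We may restrict to the $\mathcal F_t$-measurable event $\|\bar y\|\le C$, which is implied by the operator norm bound. The pairs $(\tilde z_i,\zeta_i)$ are independent centered Gaussians. On side $j$ they satisfy $\E\tilde z\zeta^\top=a$ and $\E\zeta\zeta^\top=S$, with $a=a_j$ and $S=S_j$.

For a vector field $F$, put $\mathsf d(F)=\zeta\cdot F(y)-\tr[DF(y)a]$. Integration by parts gives, for a scalar function $\psi(\zeta,y)$,
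\[
\E[\mathsf d(F)\psi]=\E\big[F^\top(S\nabla_\zeta\psi+a^\top\nabla_y\psi)\big].
\]
In particular, for $\psi$ depending only on $y$,
\[
\E\,\mathsf d(F)=0,\qquad \E[\mathsf d(F)\psi]=\E[\nabla\psi^\top aF].
\]
Taking instead $\psi=\mathsf d(F')$, whose $y$-derivatives are $\mathsf d(\partial_lF')$, and integrating by parts once more, we obtain the Skorohod isometry
\[
\E[\mathsf d(F)\mathsf d(F')]=\E[F^\top SF']+\E\tr[DF\,a\,DF'\,a].
\]
Now $\Phi_i(y_i)=\mathsf d(\varphi)$, and the $l$th component of $W_i$ is $\mathsf d(\partial_l\varphi)$. So Eqs.~(\ref{e1})--(\ref{e3}) hold exactly in conditional mean, and Eq.~(\ref{e4}) holds in conditional mean up to $O(|a_j|^2)$.

Each summand in these four averages is bounded by
\[
C(1+|\zeta_i|)(1+|\zeta_i|+|\tilde z_i|)+C(1+|\zeta_i|)(|\bar y_i|+|v_i|).
\]
Split the summand into two parts, in proportion to these two terms. The first parts are uniformly subexponential. The second parts are subgaussian, and their squared subgaussian norms sum to at most $CN$. The inequalities of Bernstein and Hoeffding bound the probability of a deviation $\eps$ by $Ce^{-c\eps^2N}$. The averages in the last assertion of the lemma have independent subexponential summands, so the same bound holds for them.

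Finally, moving the parameters by $\eps^2$ changes $y$, $\zeta$, $v$, $a_j$ and $S_j$ by $O(\eps^2)$. It changes $W$ by $O(\eps)$, by Eq.~(\ref{e5}) and the bounds on $\varphi$. Every average considered, and every Gaussian expectation in the last assertion, therefore changes by $O(\eps)$. The estimates extend from the net to all parameters.

\section{The edge of the Hessian spectrum}
\label{aB}

We prove Lemma~\ref{l2}. By Gaussian conditioning, $X$ differs by a matrix of rank $o(N)$ from a copy of $X$ that is independent of the seed and of all answers. This copy is in particular independent of $D$ and $\nu$.

We use the theorem of Silverstein and Bai~\cite{SB}. Suppose that $D$ is independent of the Gaussian matrix, and that its empirical law and $\nu$ converge. Then the spectral distribution of $X^\top{\rm diag}(D)X+\nu I$ converges to the law whose Stieltjes transform $s(z)$ is the unique solution of $\Xi(s)=z$ in the upper half-plane, with $\Xi$ formed from the limiting data.

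Here $D$ and $\nu$ are bounded, so we may pass to subsequences. The perturbation of rank $o(N)$ is negligible. Hence the L\'evy distance between the spectral distribution of $\mathsf H$ and the law $\varrho$ defined by our empirical $\Xi$ tends to zero in probability.

Every $\lambda<\lambda_-$ equals $\Xi(\chi)$ for some $\chi\in(0,\chi_e)$, and there $\Xi'(\chi)>0$. The local inverse of $\Xi$ maps the upper half-plane into itself, so it equals $s$. It is real on the real axis. Thus $\varrho$ has no mass below $\lambda_-$, which proves the second assertion.

The function $\Xi$ is analytic and bounded on the disc of radius $\chi_e/2$ around $\chi_e$. We have $\Xi'(\chi_e)=0$ and
\[
-\Xi''(\chi_e)=\gamma_J'(\chi_e)/\chi_e^2\in[c,C].
\]
For $0<\tau<c$, the equation $\Xi(s)=\lambda_-+\tau$ therefore has a simple root
\[
s=\chi_e+i\sqrt{2\tau/|\Xi''(\chi_e)|}+O(\tau).
\]
By uniqueness, this root is the boundary value of the Stieltjes transform. So $\varrho$ has density at least $c\sqrt\tau$ at $\lambda_-+\tau$. If $\lambda_-<-3\eps$, the mass of $\varrho$ below $-2\eps$ is at least $c\eps^{3/2}$, which exceeds $2\eps^2$ for small $\eps$. This proves the first assertion.

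\section{A polynomial upper bound}
\label{aC}

We use a standard descent with negative-curvature steps. On the event $\|X\|_{\rm op}\le C$, the energy and $\|\mathsf H\|_{\rm op}$ are bounded on the sphere. The energy also has a Lipschitz gradient in a neighborhood of the sphere.

Choose a polynomial $\pi$ of degree $\eps^{-O(1)}$, with values in $[0,1]$ on $[-C,C]$, such that $\pi\ge1/2$ below $-\eps$ and $\pi\le\eps^2$ above $-\eps/2$. A Bernstein polynomial will do. At a point $J$, draw a fresh standard Gaussian vector $n_0$ and compute $n=\pi(\mathsf H)n_0$. Form the three candidates $J-c\nabla$ and $J\pm\tau n$, where $\tau=c\eps^3$, and normalize them. Move to the best candidate if it lowers the energy by at least $c'\eps^9$. Otherwise stop and output $J$.

If $\|\nabla\|>\eps$, the first candidate lowers the energy by a constant multiple of $\eps^2$. Suppose instead that $\mathsf H$ has more than $\eps^2N$ eigenvalues below $-\eps$. Then
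\[
N^{-1}\tr[\mathsf H\,\pi(\mathsf H)^2]\le-\eps^3/4+C\eps^4 .
\]
By Gaussian concentration, with probability tending to one,
\[
\av{n\,\mathsf Hn}_1\le-\eps^3/10,\qquad \av{Jn}_1=o(1),\qquad \|n\|\le2,\qquad \av{|Xn|^3}_2\le C .
\]
Taylor expansion shows that the mean energy of the last two candidates is
\[
E(J)+\tfrac{\tau^2}2\av{n\,\mathsf Hn}_1+O(\tau^3)+o(1)\le E(J)-c'\eps^9,
\]
provided that $c$, and then $c'$, are small.

The algorithm stops after $O(\eps^{-9})$ steps, and each step takes $\eps^{-O(1)}$ rounds. The number of steps is bounded as $N\to\infty$. So with probability tending to one, it stops only at an $\eps$-minimum.

\end{document}
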